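# The Logic of Causal Strength for Compound Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a cause promotes each of several independent effects to degree at least $t$. A measure of causal strength is closed under a monotone connective if it then assigns at least $t$ to the corresponding compound effect. This paper determines which closure principles entail which, for continuous difference-making measures that are closed under conjunction and disjunction. First, I show that three rules of inference are sound and complete. Second, I characterize the classes of connectives under which such a measure can be closed. Third, I show that closure under "and" and "or" does not entail closure under "two out of three", and that no finite set of closure principles entails all the others. The proofs rest on an isoperimetric theorem: for suitable small and unequal probabilities of its variables, every monotone connective has locally minimal weighted influence.

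**Contents**

1 Introduction
2 The Framework: Measures and Connectives
3 The Closure Theorems
4 Application: Composite Endpoints in Medicine
5 Discussion
A Proofs of the Theorems

## 1 Introduction

Many of the effects that we care about are logically complex. A student passes if she succeeds in most of her exams. A patient counts as a responder if enough of his symptoms improve. Our evidence, however, often concerns the components. What does the strength of a cause for the components tell us about its strength for the compound?

Sprenger (2016) takes up this question for conjunctions. His principle of Conjunctive Closure requires that a cause of strength $t$ for each of two independent effects have strength $t$ for their conjunction. Building on Shogenji (2012) and Atkinson (2012), he uses it to single out the logarithmic ratio measure.

Table 1 shows what happens with other compounds. A drug raises the probability of relief from $y=0.1$ to $x=0.3$ for each of three independent symptoms.

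| Relief of | $x$ | $y$ | $x-y$ | $x/y$ | $\frac{x-y}{1-y}$ | $\frac{\log y}{\log x}$ | Odds ratio |
|---|---|---|---|---|---|---|---|
| a given symptom | .300 | .100 | .200 | 3.00 | .222 | 1.91 | 3.86 |
| all three | .027 | .001 | .026 | 27.0 | .026 | 1.91 | 27.7 |
| at least two | .216 | .028 | .188 | 7.71 | .193 | 2.33 | 9.56 |
| at least one | .657 | .271 | .386 | 2.42 | .529 | 3.11 | 5.15 |

Table 1: One drug, four outcomes and five measures of causal strength.

No measure is constant down its column. But the last two never fall below their value for a single symptom. This suggests one closure principle for each monotone connective: forming the compound must not dilute causal strength.

How are these principles related? Every monotone connective can be defined from "and" and "or". One might therefore expect the principles for these two to imply all the rest.

Earlier work encourages the expectation. In reliability theory, inequalities that cover all monotone connectives at once are known for the odds ratio (Moore and Shannon, 1956; Esary and Proschan, 1963) and for the logarithmic ratio (Birnbaum et al., 1966). In his work on isoperimetry, Bobkov (1996, 1997) reduces such inequalities to intersections and unions, provided that the bound in question is concave. Ellis et al. (2019, Theorem 1.9) need no concavity, but assume that all components have the same probability. They show that the monotone compounds which respond least to a change in that probability include, at every size, a possibly infinite nest of conjunctions and disjunctions.

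This paper removes both assumptions and shows that the expectation is false. It also gives the full answer: a complete calculus for entailments between closure principles, given closure under conjunction and disjunction. The main tool contrasts with the theorem of Ellis et al. Once unequal probabilities are allowed, *every* monotone connective is a least responsive one for some choice of probabilities.

Section 2 fixes the framework and Section 3 states the theorems. Section 4 applies them to clinical endpoints, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 The Framework: Measures and Connectives

### 2.1 Measures of Causal Strength

Let C and E be propositions in a causal Bayes net. The **profile** of E is the pair
$$x=p(\mathrm E\mid do(\mathrm C)),\qquad y=p(\mathrm E\mid do(\neg\mathrm C)).$$
By a **measure** I mean a function that satisfies the following version of Sprenger's conditions.

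**Difference-Making** Causal strength is a continuous function $\eta(x,y)$ on $(0,1)^2$. It is strictly increasing in $x$, strictly decreasing in $y$, and zero when $x=y$.

I use the open square because ratio measures have no continuous extension to the closed one. A **link measure** has the special form
$$\eta(x,y)=\Lambda(x)-\Lambda(y),$$
where $\Lambda$ is continuously differentiable and $\Lambda'>0$. Up to ordinal equivalence, all five measures in Table 1 are link measures:

- the difference measure $\eta_d$ has $\Lambda(m)=m$;
- the probability ratio $\eta_r$ has $\Lambda(m)=\log m$;
- the Cheng–Good measure $\eta_g$ has $\Lambda(m)=-\log(1-m)$;
- the logarithmic ratio $\eta_{cc}$ has $\Lambda(m)=-\log\log(1/m)$;
- the odds ratio $\eta_{or}$ has $\Lambda(m)=\log(m/(1-m))$.

Sprenger writes the logarithmic ratio as $\log x/\log y$. Since that expression decreases in $x$, I use the ordering given by its reciprocal.

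### 2.2 Compound Effects and Closure

A **connective** is a nonconstant monotone truth function of finitely many variables. I identify connectives that differ only by the names of their variables, or by variables on which they do not depend. If the variables of $f$ are independently true with probabilities $m_1,\dots,m_n$, then $f$ is true with a probability $P_f(m_1,\dots,m_n)$ that is affine in each argument.

Call effects **independent** if they are mutually independent under both $do(\mathrm C)$ and $do(\neg\mathrm C)$. This holds in a net where $C$ is their only parent, and such a net can realize any list of profiles. If $\mathrm E_i$ has profile $(x_i,y_i)$, the compound $f(\mathrm E_1,\dots,\mathrm E_n)$ has profile $(P_f(\mathbf x),P_f(\mathbf y))$.

**Closure under $f$** For every $t>0$: if $\eta(x_i,y_i)\ge t$ for all $i$, then $\eta(P_f(\mathbf x),P_f(\mathbf y))\ge t$.

Nothing is lost by requiring monotonicity. Suppose that making some variable true makes $f$ false in some context. Give that variable the profile $(3/4,1/4)$, and give the others profiles with $x_i>y_i$ close to their truth values in that context. Then C promotes every component and prevents the compound, so no measure is closed under $f$.

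A set $\mathcal F$ of connectives **entails** $f$ if every measure closed under all members of $\mathcal F$ is closed under $f$.

## 3 The Closure Theorems

### 3.1 Three Rules of Inference

Two ways of obtaining new connectives suggest themselves.

**Substitution** From connectives $f$ and $g$ with disjoint variables, obtain the result of putting $g$ in place of one variable of $f$.

**Restriction** From $f$, obtain any nonconstant function that results from fixing the truth values of some of its variables (possibly none).

We cannot freely identify variables, since an effect is not independent of itself. But there is an exception. For two variables $u,u'$ of $f$, let $f_{ab}$ be the result of setting $u=a$ and $u'=b$. Say that they **do not interact** if
$$f_{11}-f_{10}-f_{01}+f_{00}=0$$
for all values of the remaining variables.

**Merging** From $f$, obtain the result of identifying two variables that do not interact.

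For example, consider
$$(\mathrm E_1\wedge\mathrm E_2)\vee(\mathrm E_2\wedge\mathrm E_3)\vee(\mathrm E_3\wedge\mathrm E_4).\tag{1}$$
Whatever the values of $\mathrm E_2$ and $\mathrm E_3$, at most one of $\mathrm E_1$ and $\mathrm E_4$ matters. So these two do not interact. Merging them gives the **majority** connective, "at least two out of three".

### 3.2 Rare Effects and the Rigidity Theorem

To show that no further rules are needed, we want a situation in which a given connective $f$ responds less to the cause than any connective from which it cannot be derived. Rare effects provide one.

Let $f$ depend on exactly $n$ variables. Fix numbers $w_1,\dots,w_n\in[1,2]$ that are algebraically independent over the rationals, and a small $\varepsilon>0$. A **typed** function is a monotone truth function, of any finite number of variables, in which each variable has a type $i\in\{1,\dots,n\}$. The variables are independent, and a variable $j$ of type $i$ is true with probability $p_j=\varepsilon w_i$. The $i$-th variable of $f$ has type $i$.

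For a typed $g$, let $\mu(g)$ be the probability that $g$ is true, and put
$$I(g)=\varepsilon\frac{d}{d\varepsilon}\mu(g)=\sum_jp_j\,\partial_jP_g .$$
This **weighted influence** says how fast the probability of the compound grows when the probabilities of all components grow in proportion.

**Theorem 1 (Rigidity Theorem)** *Let $N=n2^{n+1}$ and $\gamma=\varepsilon^{N+1}$. If $\varepsilon$ is sufficiently small, depending only on $f$ and the $w_i$, then every typed $g$ with $|\mu(g)-\mu(f)|\le\gamma$ has the following properties.*

*(a) $I(g)\ge I(f)$.*

*(b) If $I(g)\le I(f)+\gamma$, then $f$ can be obtained from a restriction of $g$ by zero or more applications of Merging.*

The bound on $\varepsilon$ does not depend on the number of variables of $g$. This is essential, because a rival connective may use very many components to imitate the probability of $f$.

### 3.3 Completeness and Representation

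We can now state the main result.

**Theorem 2 (Completeness Theorem)** *Let $\mathcal F$ be a set of connectives that contains $\wedge$ and $\vee$. For every connective $f$, the following are equivalent.*

*(a) $\mathcal F$ entails $f$.*

*(b) Every link measure closed under all members of $\mathcal F$ is closed under $f$.*

*(c) $f$ can be derived from $\mathcal F$ by Substitution and Restriction, followed by Merging.*

*(d) $f$ can be derived from $\mathcal F$ by the three rules in any order.*

Thus a question about continuous functions has a purely combinatorial answer. By (b), every invalid inference is refuted by a measure of the same additive form as the familiar ones.

The **closure class** of a measure is the set of all connectives under which it is closed.

**Theorem 3 (Representation Theorem for Closure Classes)** *A set of connectives that contains $\wedge$ and $\vee$ is the closure class of some measure if and only if it is closed under Substitution, Restriction and Merging. The measure can be chosen to satisfy Causation-Prevention Symmetry, that is, $\eta(1-x,1-y)=-\eta(x,y)$.*

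### 3.4 Majority and the Absence of a Finite Basis

A connective is **read-once** if it can be written with $\wedge$ and $\vee$ so that each variable occurs once. For a finite graph $\Gamma$ with at least one edge, let $f_\Gamma$ have the vertices as variables, and let it be true when both ends of some edge are true. Majority comes from the triangle, and (1) from the path on four vertices.

**Theorem 4 (Independence Theorem)**

*(a) The set $\{\wedge,\vee\}$ entails exactly the read-once connectives. In particular, it does not entail majority.*

*(b) Let $\Gamma$ be connected and triangle-free, with no two vertices that have the same set of neighbors. A set $\mathcal F$ containing $\wedge$ and $\vee$ entails $f_\Gamma$ if and only if $f_\Gamma$ is a restriction of a member of $\mathcal F$.*

*(c) For every $n\ge3$, some link measure is closed under all connectives with fewer than $n$ variables, but not under all connectives with $n$ variables.*

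*(d) For every set $Z$ of integers $n\ge5$, some measure is closed under $\wedge$ and $\vee$ and is closed under the connective of the $n$-cycle ($n\ge 5$) exactly when $n\in Z$.*

By (c), no finite set of closure principles entails all of them. By (d), there are continuum many closure classes.

### 3.5 Pooling and the Familiar Measures

The familiar measures show none of this variety. They share a further property, which concerns mixtures of populations.

**No Gain from Pooling** A convex combination of two profiles with positive strength is no stronger than the stronger of the two.

**Proposition 5** *A measure that satisfies No Gain from Pooling and is closed under $\wedge$ and $\vee$ is closed under all connectives. The five measures of Section 2.1 satisfy No Gain from Pooling, and their closure classes are those in Table 2.*

| Measure | $\wedge$ | $\vee$ | Majority | Closure class |
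|---|---|---|---|---|
| $\eta_d$ | no | no | no | only the identity |
| $\eta_r$ | yes | no | no | all $f$ for which some single variable is necessary |
| $\eta_g$ | no | yes | no | all $f$ for which some single variable is sufficient |
| $\eta_{cc}$ | yes | yes | yes | all connectives |
| $\eta_{or}$ | yes | yes | yes | all connectives |

Table 2: The closure classes of five measures.

I include the proposition for comparison. Its first sentence is Bobkov's concavity argument in the present setting, and the last two rows of the table restate the reliability inequalities cited in the introduction. Theorem 4 shows that no finite set of closure principles can do the work of the pooling condition.

## 4 Application: Composite Endpoints in Medicine

A composite endpoint defines success as a monotone function of several component outcomes. Suppose that the components are independent in a given background context, and that a treatment meets a standard of efficacy on each. Must it meet that standard on the composite?

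Table 2 answers this for the usual scales. With the odds ratio or the logarithmic ratio, it must. With relative risk, there is a general guarantee exactly when the endpoint has a mandatory component. With absolute risk reduction, no endpoint that depends on two or more components has such a guarantee.

Theorems 2 and 4 answer a question that arises before a scale is chosen. Suppose a guideline requires only that efficacy carry over to "all of these" and "any of these". Then it also covers nested endpoints such as "pain improves, and so does sleep or mobility". It does not cover "two of three symptoms improve".

Or consider the endpoint "response at two consecutive visits out of $n$". For $n=3$, this is $\mathrm E_2\wedge(\mathrm E_1\vee\mathrm E_3)$, which the guideline covers. From $n=4$ on, each additional visit gives a principle that does not follow even from all principles with fewer components. On the other hand, accepting the four-visit principle commits us to the principle for two out of three, by Merging.

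## 5 Discussion

Conjunction and disjunction suffice to define all monotone compound effects. They do not suffice to control causal strength for them. Among measures closed under both, the only valid inferences between closure principles are those generated by Substitution, Restriction and Merging. Every pattern that respects these rules occurs.

This bears on the axiomatic method. Someone who thinks that compounding should never dilute causal strength cannot capture that view by listing finitely many connectives. She must adopt the general principle, or add a condition of another kind, such as No Gain from Pooling. The general principle excludes the difference measure, which Sprenger favors. It admits the logarithmic ratio, but also the odds ratio, whose logarithm satisfies Causation-Prevention Symmetry.

The results have limits. They concern positive causation and independent components. The measures built in the proofs are countermodels, and I do not recommend them for practice. The proof of Theorem 1 gives no explicit bound on $\varepsilon$.

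Two questions remain open here. First, what is the logic without closure under both $\wedge$ and $\vee$? Restriction is then unsound: $\eta_r$ is closed under $\mathrm E_1\wedge(\mathrm E_2\vee\mathrm E_3)$, but not under $\mathrm E_2\vee\mathrm E_3$. Second, can the measure in Theorem 3 always be a link measure, if the symmetry requirement is dropped?

## A Proofs of the Theorems

I identify a truth assignment with its set of true variables. A **minterm** of a monotone function is a minimal set on which it is true. A variable is **pivotal** if changing it changes the value of the function. Thus $\partial_jP_f\in[0,1]$ is the probability that $j$ is pivotal.

**Lemma 1** *Let $\eta$ be a link measure and $v=1/\Lambda'$. Then $\eta$ is closed under $f$ if and only if*
$$v(P_f(\mathbf m))\le\sum_jv(m_j)\,\partial_jP_f(\mathbf m)\qquad\text{for all }\mathbf m\in(0,1)^n.\tag{2}$$
*If (2) fails, then for every sufficiently small $t>0$ there are profiles of strength exactly $t$ whose compound has strength less than $t$.*

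**Proof:** Put $m_j(s)=\Lambda^{-1}(\Lambda(y_j)+s)$. Then
$$\frac d{ds}\Lambda\big(P_f(\mathbf m(s))\big)=\frac{\sum_jv(m_j(s))\,\partial_jP_f(\mathbf m(s))}{v(P_f(\mathbf m(s)))}.$$
If all $\eta(x_j,y_j)\ge t$, then $\mathbf m(s)$ is defined on $[0,t]$ and $m_j(t)\le x_j$. Given (2), integration and the monotonicity of $P_f$ yield closure. If (2) fails at $\mathbf y$, the derivative at $s=0$ is less than 1, and the profiles $(m_j(t),y_j)$ are as required. q.e.d.

The next lemma is a form of the global hypercontractivity of Keevash et al. (2024). I reproduce their replacement argument for unequal probabilities. Write $g_{T\to1}$ for $g$ with the variables in $T$ set to true.

**Lemma 2** *Let $g$ be a monotone truth function of independent variables with probabilities $p_j\in(0,1)$, let $I(g)=\sum_jp_j\partial_jP_g$, and fix an integer $d\ge0$.*

*(a) $I(g)\ge\sum_jp_j(1-p_j)\partial_jP_g\ge\mu(g)(1-\mu(g))$.*

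*(b) There is a $\tau_d>0$, depending only on $d$, such that $I(g)\ge(d+\frac12)\mu(g)$ whenever $\mu(g_{T\to1})\le\tau_d$ for all $|T|\le d$.*

*(c) Let $g$ vary as $\varepsilon\to0$, with all $p_j\in[\varepsilon,2\varepsilon]$. If $u\in\{g,1-g\}$ and $\mu(u)=o(\varepsilon^d)$, then $I(g)\ge(d+1-o(1))\mu(u)$.*

**Proof:** Let $\omega_j$ be the value of variable $j$. Put $\sigma_j^2=p_j(1-p_j)$ and $\chi_j=(\omega_j-p_j)/\sigma_j$, and let set subscripts denote products. Expand $u\in\{g,1-g\}$ in the orthonormal basis $(\chi_S)$. Let $D_T$ be the iterated difference in the variables of $T$. Then
$$\mathbb E(D_Tu)^2=\sigma_T^{-2}\sum_{S\supseteq T}\hat u(S)^2.\tag{3}$$
Since $\mathbb E(D_ju)^2=\partial_jP_g$, we get
$$I(g)\ge\sum_j\sigma_j^2\,\partial_jP_g=\sum_S|S|\,\hat u(S)^2.\tag{4}$$
The right side is at least the variance of $u$, which proves (a).

I claim that
$$\mathbb E(D_Tu)^2\le\tau\ \text{ for all }|T|\le d\quad\Longrightarrow\quad I(g)\ge(d+1)(1-10^d\tau^{1/3})\,\mu(u).\tag{5}$$
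Let $q=\sum_{|S|\le d}\hat u(S)\chi_S$, let $W_T=\sum_{S\supseteq T}\hat q(S)^2$, and let $W=W_\emptyset$. Let the $\xi_j$ be independent uniform signs. Since $|\mathbb E\chi_j^3|\le\sigma_j^{-1}$ and $\mathbb E\chi_j^4\le\sigma_j^{-2}$, all real $a,b$ satisfy
$$\mathbb E(a+b\chi_j)^4\le a^4+8a^2b^2+3\sigma_j^{-2}b^4\le\mathbb E(a+2b\xi_j)^4+3\sigma_j^{-2}b^4.$$
Apply this to one variable after another, in every fourth power that arises. The result is
$$\mathbb Eq^4\le\sum_{|T|\le d}3^{|T|}\sigma_T^{-2}\;\mathbb E\Big(\sum_{S\supseteq T}\hat q(S)\,2^{|S\setminus T|}\xi_{S\setminus T}\Big)^4.$$
Bonami's lemma says that $\mathbb Er^4\le9^d(\mathbb Er^2)^2$ for a multilinear polynomial $r$ of degree at most $d$ in uniform signs (O'Donnell, 2014, Chapter 9). Also, $\sigma_T^{-2}W_T\le\tau$ by (3), and $\sum_TW_T\le2^dW$. Hence
$$\mathbb Eq^4\le432^d\sum_{|T|\le d}\sigma_T^{-2}W_T^2\le864^d\,\tau W.$$
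Hölder's inequality gives $W=\mathbb E(uq)\le\mu(u)^{3/4}(864^d\tau W)^{1/4}$, so $W\le10^d\tau^{1/3}\mu(u)$. By (4), $I(g)\ge(d+1)(\mu(u)-W)$. This proves (5).

For (b), apply (5) with the bound $|D_Tg|\le2^{|T|}g_{T\to1}$, which holds by monotonicity. For (c), apply it with the bound $\mathbb E(D_Tu)^2\le\sigma_T^{-2}\mu(u)=o(1)$. q.e.d.

**Proof of Theorem 1:** Suppose the theorem fails. Then there is a sequence of counterexamples $(\varepsilon,g)$ with $\varepsilon\to0$. Whether (a) or (b) is violated, they satisfy
$$\mu(g)=\mu(f)+o(\varepsilon^N),\qquad I(g)\le I(f)+o(\varepsilon^N).\tag{6}$$
I show that (a) and (b) both hold along a subsequence. All limits refer to the sequence. I pass to subsequences and rename variables, preserving their types, finitely many times.

The plan is to approximate $g$ by a function of boundedly many variables, as in the junta method (Keller and Lifshitz, 2021). Here the approximation is improved by one power of $\varepsilon$ at a time.

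*Claim.* For each $k=0,\dots,N$ there are a subsequence, a fixed finite set $J$ of typed variables common to all its members, and a fixed monotone function $h$ on $J$, such that $\mu(g\ne h)=o(\varepsilon^k)$.

For $k=0$, take $J=\emptyset$ and $h=0$, since $\mu(f)=O(\varepsilon)$. Now let $1\le k\le N$, and suppose that $J$ and $h$ work for $k-1$.

*Step 1: Decomposition.* For $z\subseteq J$, let $\pi_z$ be the probability that $z$ is the set of true variables in $J$. It has order $\varepsilon^{|z|}$. Let $g_z$ be the resulting function of the variables outside $J$, and put $r_z=\mu(g_z)-h(z)$. Then
$$R:=\mu(g\ne h)=\sum_z\pi_z|r_z|=o(\varepsilon^{k-1}),\qquad\mu(g)-\mu(h)=\sum_z\pi_zr_z.$$
Apply $\varepsilon\,d/d\varepsilon$ to the last identity, holding $g$ and $h$ fixed:
$$I(g)-I(h)=\sum_z\pi_z\big[I(g_z)+(|z|+O(\varepsilon))\,r_z\big].\tag{7}$$

The fixed polynomial $\mu(f)-\mu(h)$ in $\varepsilon$ is $o(\varepsilon^{k-1})$. So it equals $c\varepsilon^k+O(\varepsilon^{k+1})$ for some $c$, and $I(f)-I(h)=kc\varepsilon^k+O(\varepsilon^{k+1})$. Define
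$$\Delta_z=\pi_z\big[I(g_z)+(|z|-k)r_z\big].$$
From (6), (7) and $\varepsilon R=o(\varepsilon^k)$ we obtain
$$\sum_z\pi_zr_z=O(\varepsilon^k),\qquad\sum_z\Delta_z\le o(\varepsilon^k).\tag{8}$$

*Step 2: Each $\Delta_z$ is negligible.* There are four kinds of sets $z$.

1. If $|z|>k$, then $\Delta_z\ge-O(\varepsilon^{k+1})$.
2. If $|z|=k$, then $\Delta_z\ge\pi_z\,\mu(g_z)(1-\mu(g_z))$ by Lemma 2(a).
3. If $|z|<k$ and $h(z)=1$, then $r_z\le0$, so $\Delta_z\ge\pi_z|r_z|$.
4. If $|z|<k$ and $h(z)=0$, put $d=k-|z|$. Then $r_z=\mu(g_z)=o(\varepsilon^{d-1})$. Lemma 2(c) gives $I(g_z)\ge(d-o(1))r_z$, so $\Delta_z\ge-o(1)\pi_zr_z$.

Let $R_3$ and $R_4$ be the contributions of the last two kinds to $R$. The first two kinds contribute $O(\varepsilon^k)$. The two parts of (8) therefore give
$$R_4\le R_3+O(\varepsilon^k),\qquad R_3\le o(1)R_4+o(\varepsilon^k).$$
Hence $R_4=O(\varepsilon^k)$ and $R_3=o(\varepsilon^k)$. In particular, $R\le K\varepsilon^k$ for some constant $K$.

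Every $\Delta_z$ is now at least $-o(\varepsilon^k)$. As there are finitely many $z$, (8) shows that every $\Delta_z$ is $o(\varepsilon^k)$. For sets of the second kind, we may therefore assume that $\mu(g_z)$ tends to 0 or to 1. For sets of the fourth kind,
$$I(g_z)=d\,\mu(g_z)+o(\varepsilon^d).\tag{9}$$

*Step 3: Enlarging $J$.* Call $z$ **new** if $|z|=k$, $h(z)=0$ and $\mu(g_z)\to1$. Each new set contributes at least $(1-o(1))\varepsilon^k$ to $R$. So there are at most $K$ new sets.

Suppose that $R_4$ is not $o(\varepsilon^k)$. Along a subsequence, some $z$ of the fourth kind has $\mu(g_z)\ge c'\varepsilon^d$, with $c'>0$. By (9) and Lemma 2(b), there is eventually a set $T$ outside $J$ with $|T|\le d$ and $\mu((g_z)_{T\to1})>\tau_d$. Since
$$\tau_d\,\varepsilon^{|T|}\le\mu(g_z)=o(\varepsilon^{d-1}),$$
we eventually have $|T|=d$.

Pass to a subsequence on which the types in $T$ are fixed, and add $T$ to $J$. Regard $h$ as a function on the enlarged set. This leaves $R$ unchanged, so Steps 1 and 2 apply again with the same $K$. Sets that were new remain new, because fixing the variables of $T$ to false changes their values of $\mu(g_z)$ by $O(\varepsilon)$. The set $z\cup T$ has size $k$, is false under $h$, and satisfies $\mu(g_{z\cup T})>\tau_d$. By Step 2, it is new as well.

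Each enlargement thus increases the number of new sets. After at most $K$ enlargements, $R_4=o(\varepsilon^k)$. For every $|z|\le k$, the limit $h'(z)=\lim\mu(g_z)$ then lies in $\{0,1\}$, and $\pi_z|\mu(g_z)-h'(z)|=o(\varepsilon^k)$. Put $h'(z)=1$ for $|z|>k$. Since $\mu(g_z)$ is monotone in $z$, so is $h'$. Also $\mu(g\ne h')=o(\varepsilon^k)$. This proves the Claim.

*Step 4: Recovering $f$.* Take $h$ from the Claim with $k=N$. In $P_h$, replace the probability of each variable of type $i$ by an indeterminate $X_i$, and call the resulting integer polynomial $Q$. We have $Q(\varepsilon\mathbf w)-P_f(\varepsilon\mathbf w)=o(\varepsilon^N)$. By algebraic independence, $Q$ and $P_f$ agree in all terms of degree at most $N$.

Let $S$ be a minterm of $f$, and set $X_i=0$ for $i\notin S$. Then $P_f$ becomes $\prod_{i\in S}X_i$, so this is also the part of lowest degree of what remains of $Q$. But that part is the sum of the monomials of the smallest minterms of $h$ whose types lie in $S$. Hence $h$ has a minterm $\tilde S$ consisting of exactly one variable of each type in $S$.

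Choose one $\tilde S$ for each $S$, and let $s$ be the disjunction of the conjunctions $\bigwedge\tilde S$. Then $s\le h$, and $s$ has at most $L=n2^n$ variables. Identifying variables of equal type, one pair at a time, turns $s$ into $f$.

Consider one such step, applied to the current function $e$ and two variables of probability $p$. No disjunct contains both variables, so $e_{11}=e_{10}\vee e_{01}$. Therefore
$$\delta:=e_{11}-e_{10}-e_{01}+e_{00}=e_{00}-(e_{10}\wedge e_{01})\le0.$$
The identification changes the probability of $e$ by $p(1-p)\mathbb E\delta\le0$. Consequently,
$$\mu(f)\le\mu(s)\le\mu(h)=\mu(f)+o(\varepsilon^N).\tag{10}$$
The polynomial $\mu(s)-\mu(f)$ has degree at most $L\le N$, so it vanishes identically. Thus $I(s)=I(f)$, and $\delta=0$ at every step. This means that $f$ is obtained from $s$ by Merging.

*Step 5: Conclusion.* By (10) and $s\le h$, we have $\mu(g\ne s)=o(\varepsilon^N)$. Use the notation of Step 1 with $s$ in place of $h$, and with $J$ the set of variables of $s$. Since $|J|\le L$ and $N=2L$, we have $|r_z|=o(\varepsilon^L)$ for every $z\subseteq J$.

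Lemma 2(c) gives $I(g_z)\ge(L+1-o(1))|r_z|$. So every summand in (7) is eventually nonnegative, and $I(g)\ge I(s)=I(f)$. This is (a).

Finally, draw the variables outside $J$ at random. The resulting restriction of $g$ differs from $s$ with probability at most $\sum_z|r_z|=o(1)$. So $s$ is eventually a restriction of $g$, which gives (b). This contradicts the choice of the sequence. q.e.d.

**Proof of Theorem 2:** The implications from (a) to (b) and from (c) to (d) are immediate.

*From (d) to (a).* Let $\eta$ be closed under all members of $\mathcal F$. We check that each rule preserves closure.

For Substitution, apply closure first to the inner and then to the outer connective.

For Merging, non-interaction gives
$$P_f(m,m,\dots)=(1-m)P_{f_{00}}+mP_{f_{11}},$$
which is the polynomial of the merged connective. So we can apply closure under $f$ with equal profiles for the two variables.

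For Restriction, let $(x,y)$ be one of the given profiles of strength at least $t$. By closure under $\wedge$ and $\vee$, the profiles
$$(x^j,y^j)\quad\text{and}\quad\big(1-(1-x)^j,\,1-(1-y)^j\big)$$
also have strength at least $t$. Assign them to the variables that are to be fixed to false and to true, respectively. As $j\to\infty$, the compound profile tends to that of the restriction. The limit lies in the open square because the restriction is nonconstant. By continuity, its strength is at least $t$.

*From (b) to (c).* Let $\langle\mathcal F\rangle$ be the set of connectives derivable by Substitution and Restriction. It contains the identity. Suppose that $f$ cannot be obtained from any of its members by Merging. Fix $\varepsilon\le1/4$ as in Theorem 1.

Let $A$ be the closure in the plane of the set of pairs $(\mu(g),I(g))$, where $g$ ranges over the members of $\langle\mathcal F\rangle$ with all assignments of types. Define
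$$v(m)=\min\{b:(m,b)\in A\},$$
with $v(m)=\infty$ if there is no such $b$. The identity connective, Lemma 2(a) and Theorem 1(b) give, respectively,
$$v(\varepsilon w_i)\le\varepsilon w_i,\qquad v(m)\ge m(1-m),\qquad v(\mu(f))\ge I(f)+\gamma.\tag{11}$$
If $g\in\langle\mathcal F\rangle$ and $(m_j,b_j)\in A$ for each of its variables, then Substitution, the chain rule and passage to the limit give
$$\Big(P_g(\mathbf m),\ \sum_jb_j\,\partial_jP_g(\mathbf m)\Big)\in A.\tag{12}$$

I first show that $v$ is finite. Put $p=\varepsilon w_1\le1/2$. By (12), both maps
$$(m,b)\mapsto(pm,\ pm+pb),\qquad(m,b)\mapsto\big(p+(1-p)m,\ p(1-m)+(1-p)b\big)$$
preserve $A$. They also preserve the bound $b\le1$. So the nonempty compact set $\{m:v(m)\le1\}$ is mapped into itself by two contractions whose images cover $[0,1]$. It is therefore dense in $[0,1]$, and hence equal to it.

Next, $v$ is continuous. Iterating the first map gives $v(m)\le(j+1)p^j$ for $m\le p^j$. Iterating the second gives $v(m)\le(j+1)(1-p)^j$ for $1-m\le(1-p)^j$. Thus $v$ tends to zero at both endpoints. For $0<m<m'<1$, applying (12) to $\wedge$ and $\vee$ yields
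$$v(m)\le v(m')+v\Big(\frac m{m'}\Big),\qquad v(m')\le v(m)+v\Big(\frac{m'-m}{1-m}\Big).$$
These inequalities imply continuity on $(0,1)$.

We may now define a link measure by
$$\Lambda(m)=\int_{1/2}^m\frac{ds}{v(s)}.$$
By (12), inequality (2) holds for every member of $\mathcal F$. By (11), it fails for $f$ at $\mathbf m=\varepsilon\mathbf w$:
$$\sum_iv(\varepsilon w_i)\,\partial_iP_f(\varepsilon\mathbf w)\le I(f)<v(\mu(f)).$$
By Lemma 1, this measure refutes (b). q.e.d.

**Proof of Theorem 3:** Necessity follows from Theorem 2. For sufficiency, let $\mathcal K$ contain $\wedge$ and $\vee$ and be closed under the rules. If $\mathcal K$ contains all connectives, take $\eta_{or}$. It has the required symmetry, and it is closed under all connectives by Lemmas 1 and 2(a).

Otherwise, list the connectives outside $\mathcal K$ as $f_1,f_2,\dots$, allowing repetitions. By Theorem 2, there are link measures $\eta_j$ that are closed under all members of $\mathcal K$ but not under $f_j$. The idea is to combine them so that each failure occurs at its own level of strength.

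Let $D=\{(x,y):0<y<x<1\}$. Choose increasing nonempty compact sets $D_j\subset D$ whose interiors cover $D$. For $j=1,2,\dots$, proceed as follows.

1. Let $b_j>0$ be the minimum of $\eta_j$ on $D_j\cup V_1\cup\dots\cup V_{j-1}$.
2. By Lemma 1, choose $a_j\in(0,b_j)$ and a finite list $V_j$ of profiles of $\eta_j$-strength $a_j$ whose $f_j$-compound has smaller $\eta_j$-strength.
3. Choose $t_j\in(0,1)$ such that $\theta_i\circ\eta_i\ge t_j$ on $V_j$ for all $i<j$.
4. Choose a continuous, strictly increasing $\theta_j:[0,\infty)\to[0,\infty)$ with $\theta_j(0)=0$, $\theta_j(a_j)=t_j$ and $\theta_j(b_j)=j$.

On $D$, put $\eta=\inf_j\theta_j\circ\eta_j$. Since $\theta_j\circ\eta_j\ge j$ on $D_j$, this is a minimum of finitely many functions on each compact subset of $D$. So $\eta$ is positive, continuous and strictly monotone in each argument. It tends to zero at the diagonal because $\eta\le\theta_1\circ\eta_1$. Put $\eta(x,x)=0$, and put $\eta(x,y)=-\eta(1-x,1-y)$ for $x<y$. The result is a measure with the required symmetry.

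Closure under a connective is preserved by increasing rescalings and by infima. So $\eta$ is closed under all members of $\mathcal K$.

On $V_j$ we have $\theta_i\circ\eta_i\ge t_j$ for all $i$. This holds by item 3 for $i<j$, by item 4 for $i=j$, and by items 1 and 4 for $i>j$. Hence $\eta\ge t_j$ on $V_j$. But the $f_j$-compound has $\eta\le\theta_j\circ\eta_j<t_j$. So $\eta$ is not closed under $f_j$. q.e.d.

**Proof of Theorem 4:** (a) Substitution and Restriction preserve the read-once property. Any two variables in a read-once formula interact, because the others can be fixed so as to leave their conjunction or their disjunction. So Merging adds nothing, and Theorem 2 applies.

Every read-once connective in three variables has a necessary or a sufficient variable. Majority has neither.

(b) One direction follows from Theorem 2. For the other, I first show that a derivation of $f_\Gamma$ cannot end with a nontrivial use of Merging.

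Suppose that merging $u$ and $u'$ in $g$ gives $f_\Gamma$, and that they become the vertex $c$. Treat variables on which $f_\Gamma$ does not depend as isolated vertices. Let $\mathcal P$ be the family of sets of other vertices at which $c$ is pivotal. These are the sets that contain a neighbor of $c$ but no edge. Outside $\mathcal P$, the four functions $g_{ab}$ agree. At each member of $\mathcal P$, exactly one of $g_{10}$ and $g_{01}$ is true, by non-interaction.

If $c$ is isolated, $g$ depends on neither variable. Otherwise, the set $U$ of all neighbors of $c$ belongs to $\mathcal P$, since $\Gamma$ has no triangle. Say $g_{01}(U)=0$. By monotonicity, $g_{01}(\{a\})=0$ for every $a\in U$, and so $g_{10}(\{a\})=1$. By monotonicity again, $g_{10}=1$ on all of $\mathcal P$. Hence $g_{10}=g_{11}$ and $g_{01}=g_{00}$. Thus $g$ does not depend on $u'$, and $g$ is already $f_\Gamma$.

By Theorem 2(c), it follows that $f_\Gamma\in\langle\mathcal F\rangle$. A restriction of a substitution is a substitution of restrictions, or a restriction of the outer connective. So $f_\Gamma$ is built by Substitution alone from restrictions of members of $\mathcal F$.

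Suppose that it is not itself such a restriction. Then it arises by substituting a connective $h$ into another connective, where $h$ depends on a proper subset $M$ of the vertices and $|M|\ge2$. (Such a set is a module in the sense of Birnbaum and Esary, 1965.) The minterms of $f_\Gamma$ that meet $M$ are exactly the unions $S\cup S'$, where $S$ is a minterm of $h$ and $S'$ ranges over a fixed family of sets outside $M$.

Since $\Gamma$ is connected, some edge leaves $M$, so some $S'$ is a singleton. All minterms of $f_\Gamma$ have size two, so all minterms of $h$ are singletons. Then $h$ is the disjunction of $M$, and all vertices in $M$ have the same neighbors. This is a contradiction.

(c) For $n=3$, use (a) and Theorem 2(b). For $n\ge4$, the path on $n$ vertices satisfies the hypotheses of (b). Its connective is not a restriction of any connective with fewer variables. Apply Theorem 2(b) again.

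(d) Cycles of length at least five satisfy the hypotheses of (b). The two-element minterms of a restriction of $f_\Gamma$ are edges of $\Gamma$. A proper subgraph of a cycle contains no cycle, so no cycle connective is a restriction of a different one. Now apply Theorem 3 to the class generated by $\wedge$, $\vee$ and the cycles with lengths in $Z$. q.e.d.

*Remark.* The argument about Substitution in (b) also applies to the triangle. Majority is not a restriction of (1), so it cannot be derived from $\wedge$, $\vee$ and (1) by the first two rules. Merging is therefore indispensable.

**Proof of Proposition 5:** Fix $t>0$ such that some profile has strength at least $t$. Repeated disjunction gives such profiles with $y$ arbitrarily close to 1. So for every $y\in(0,1)$ there is a unique $\phi(y)\in(y,1)$ with $\eta(\phi(y),y)=t$. No Gain from Pooling makes $\phi$ concave, and it remains so if we put $\phi(0)=0$ and $\phi(1)=1$.

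I claim that for $0<p<1$ and $0\le b\le a\le1$,
$$\phi(pa+(1-p)b)\le\phi(p)\phi(a)+(1-\phi(p))\phi(b).\tag{13}$$
Fix $p$ and $pa+(1-p)b$. The admissible pairs $(a,b)$ form a segment on which the right side is concave, so it suffices to check the endpoints. At $a=b$ there is equality. At $b=0$, (13) is closure under $\wedge$. At $a=1$, it is closure under $\vee$.

Conditioning on one variable and using (13) now proves, by induction on the number of variables, that
$$\phi(P_f(\mathbf y))\le P_f(\phi(y_1),\dots,\phi(y_n))$$
for every monotone $f$. This is closure under $f$.

The level curves of the five measures are
$$x=y+t,\quad x=e^ty,\quad x=1-e^{-t}(1-y),\quad x=y^{\exp(-t)},\quad x=\frac{e^ty}{1-y+e^ty}.$$
For $t>0$ each is concave, which gives No Gain from Pooling.

The odds ratio was treated in the proof of Theorem 3. For $\eta_{cc}$, put $\alpha=e^{-t}$. Closure under $\wedge$ follows from $(pq)^\alpha=p^\alpha q^\alpha$. Closure under $\vee$ follows from $(p+q-pq)^\alpha+(pq)^\alpha\le p^\alpha+q^\alpha$, which holds by concavity. So both measures are closed under all connectives.

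For $\eta_r$, we have $v(m)=m$. Letting all $m_j\to1$ in (2) shows that some variable is pivotal when all are true. That variable is necessary for $f$. Conversely, a necessary variable $j$ satisfies $m_j\partial_jP_f=P_f$, which gives (2). The argument for $\eta_g$ is dual.

For $\eta_d$, we have $v=1$. Taking both limits in (2) gives a necessary variable and a sufficient variable. The second entails the first, so they coincide and $f$ is the identity. q.e.d.
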